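# A Time–Space Tradeoff for Checking the Rounding of Floating Point Products from Short Digests

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Reduced precision checkers and residue checkers examine a short digest of a floating point result. We determine what it costs such a checker to catch a wrong rounding decision. Suppose each significand occupies N words of logarithmic length, and a randomized checker makes O(kN) adaptively chosen reads of operand words. For k up to a small multiple of √(log N), and digests at most a 2^{−O(k)} fraction of the result's length, we prove that checking a product requires N^{Ω(1/k)} bits of memory and that O(N^{1/k} log N) bits suffice. For dot products of at least 2^{O(k)} terms, the lower bound holds even if the checker sees the whole result. The same tradeoff holds for computing the middle bit of an integer product with bounded error, in the same word model.*

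## 1 Introduction

In this paper, we study the cost of detecting faults in the rounding logic of a floating point unit (FPU).

Our starting point is the work of Zhang, Nathan, and Sorin [1] on reduced precision checking (RPC). RPC recomputes the leading bits of a result, so it misses errors in the trailing bits. Residue checking [2] covers every bit of an exact product, but a rounded product does not have the residue of the exact one. The authors of [1] could not tell how residue checkers deal with this. They suspected that the FPU supplies rounding information, and pointed out that the rounding logic would then go unprotected. This raises a basic question: can a small checker verify the rounding in linear time without help from the unit it is checking?

Prior work leaves a gap. Deciding which way a product rounds is essentially computing the middle bit of an integer product. Wegener and Woelfel [3] compute this bit with logarithmic memory, using randomness and a logarithmic number of reads per input bit. Sauerhoff and Woelfel [4] prove lower bounds for deterministic programs, and for randomized read-k programs whose error probability is superpolynomially small. To our knowledge, no superlinear lower bound was known for general bounded-error algorithms, even with logarithmic memory.

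We measure time by the number of operand words read, where a significand has N words of logarithmic length. We make the following contributions:

- We prove that a randomized checker that sees a short digest of a product (leading bits, residues, or both) cannot check its rounding in linear time with N^{o(1)} memory. With S bits of memory, Θ(N log N / log S) reads are necessary and sufficient, for S from 2^{√log N} up to a small power of N.
- We prove the same tradeoff for the middle bit of integer multiplication. We also prove it, per term, for checkers that see the *entire* result of a sufficiently long dot product.
- We show that Θ(log N) bits of *untrusted* information from the FPU are necessary and sufficient to restore linear time with logarithmic memory. Here a checker with r such bits must miss errors with probability at most 2^{−r}/3.
- We extend the lower bound for short digests to division and square root.

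## 2 Background and Notation

### 2.1 Floating Point Format

The precision is $p$ bits, and $p$ is always sufficiently large. A significand is an integer in $[2^{p-1},2^p)$. It is stored in $N=\lceil p/w\rceil$ words of $w=\Theta(\log p)$ bits, numbered from the least significant end. We put $\beta=2^w$ and assume $\beta\ge p$. Logarithms are binary unless a base is shown.

Let $d\le N$ be a power of two. The **$d$-term product** of significands $A_\mu,B_\mu$ has exact value
$$\hat C=\sum_{\mu=1}^d A_\mu B_\mu .$$
The correct result is $\hat C$ rounded once to $p$ bits, to nearest with ties to even. For $d=1$ this is ordinary multiplication. We hold the operands' signs and exponents fixed, which only strengthens the lower bounds.

### 2.2 Checker Model

The FPU delivers a claimed result with significand $C$. The checker sees its sign and exponent, and a digest of $C$.

An **$\ell$-bit digest** partitions the possible significands into at most $2^\ell$ arithmetic progressions and reports the one containing $C$. Examples are the leading bits of $C$, its residue modulo any integer, any combination of these, and $C$ itself.

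The checker makes at most $T$ **reads** of operand words. It chooses the addresses adaptively and may repeat them. Between reads it keeps $S\ge1$ bits of **memory**, and its final state determines its verdict. Computation is free. So is access to the digest, a clock, and an unlimited random seed. The choice of digest may depend on the seed. Thus the checker is a general randomized branching program over words, and lower bounds on $T$ also bound running time on a word RAM.

The FPU may also supply an **$r$-bit hint**, chosen without knowledge of the seed. For all operands, we require the following.

- A correct result is accepted with probability at least $2/3$ for some hint.
- An incorrect result is accepted with probability at most $2^{-r}/3$ for every hint.

For $r=0$, this is ordinary two-sided error $1/3$.

## 3 The Tradeoff and Its Challenges

**Theorem 1 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $k$ be an integer with $1\le k\le c\sqrt{\log N}$. If a checker for the $d$-term product has $T\le kdN$ and $\ell\le 2^{-k/c}dp$, then*
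$$2^rS\ge N^{c/k}.$$
*This holds even if the only possible error is a failure to round up.*

When $d\ge2^{k/c}$, the digest may be the whole result.

**Theorem 2 (upper bound).** *For every integer $1\le k\le\log N$, the $d$-term product has a checker with*
$$r=0,\qquad T=O(kdN),\qquad S=O(N^{1/k}\log p).$$
*It also has a checker with $r=2\log N+O(1)$, $T=O(dN)$, and $S=O(\log p)$. Both use an $O(\log p)$-bit residue as the digest and err with probability at most $p^{-3}$.*

**Corollary 3.** *Without hints, and for $2^{\sqrt{\log N}}\le S\le N^{c/2}$, the optimal number of reads is*
$$T=\Theta\!\left(dN\,\frac{\log N}{\log S}\right)$$
*for each of the following tasks:*

1. *checking one product ($d=1$) from a digest of at most $p\,2^{-\sqrt{\log N}}$ bits;*
2. *checking a product of $d\ge2^{\sqrt{\log N}}$ terms, given the whole result;*
3. *computing, with error $1/3$, the middle bit (of weight $2^{p-2}$) of the product of two $(p-1)$-bit integers ($d=1$).*

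*For smaller $S$, each task needs $\Omega(dN\sqrt{\log N})$ reads.*

The lower bound is the main result. Its proof has to overcome three challenges.

### 3.1 Challenge #1: A Short Hint Makes the Problem Easy

The usual lower bounds for branching programs find a large rectangle of inputs on which the answer is nearly constant, and show that no such rectangle exists. Such arguments tolerate short hints, while Theorem 2 shows that our problem is easy with one.

We instead bound the cost of *finding* the hint. Our hard inputs lie about $\beta^{-s}$ units in the last place (ulps) from a rounding midpoint, for an unknown $s$. To learn on which side they lie, a checker must bring together most pairs of words on a diagonal of the partial product array near depth $s$. A small memory can do this for few diagonals at once, so the checker has to search for $s$.

### 3.2 Challenge #2: Reads Depend on the Data

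Which diagonals the checker brings together depends on the input. Conditioning on its access pattern could therefore reveal $s$. We avoid such conditioning by using an exact inclusion–exclusion formula, each term of which is exponentially small.

### 3.3 Challenge #3: Carries and the Digest

Carries link all the diagonals, and the digest depends on all the operand words. We handle both by Fourier analysis. The *magnitude* of a frequency selects a diagonal, and the digest shifts frequencies by at most one.

## 4 Standard Facts

Write $e(\theta)=\exp(2\pi i\theta)$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. Facts 1–4 are classical [14].

**Fact 1.** We have $\big|\beta^{-1}\sum_{y=0}^{\beta-1}e(y\theta)\big|\le\min\{1,1/(2\beta\|\theta\|)\}$. For a finite arithmetic progression $\sigma$ of integers,
$$\int_0^1\Big|\sum_{C\in\sigma}e(\nu C)\Big|\,d\nu=O(\log(2|\sigma|)).$$

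**Fact 2.** The function
$$\psi(y)=\Big(\frac{\sin\pi y}{\pi y}\Big)^2=\int_{-1}^1(1-|\nu|)e(\nu y)\,d\nu$$
satisfies $\sum_{C\in\mathbb Z}\psi(y-C)=1$ and $\psi(y)=1-O(y^2)$.

**Fact 3.** The Fejér kernel $F_H(\theta)=\sum_{|h|<H}(1-|h|/H)e(h\theta)$ satisfies $0\le F_H(\theta)\le1/(4H\|\theta\|^2)$. The kernel $W_H=2F_{2H}-F_H$ has Fourier coefficients in $[0,1]$. They equal 1 for $|h|\le H$ and 0 for $|h|\ge2H$. Moreover, $\int_0^1|W_H|\le3$, and the part with $\|\theta\|>\delta$ contributes $O(1/(H\delta))$.

**Fact 4 (Bernstein).** A trigonometric polynomial $g$ of degree at most $H$ satisfies $\sup|g'|\le2\pi H\sup|g|$.

**Fact 5 (McDiarmid [15]).** Suppose a function of $L$ independent variables changes by at most $V$ when one variable changes. It falls at least $\tau$ below its mean with probability at most $\exp(-2\tau^2/(LV^2))$.

**Fact 6 (inclusion–exclusion).** For a finite set $\Lambda$ and an integer $M\ge1$,
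$$\mathbf 1[|\Lambda|\ge M]=\sum_{U\subseteq\Lambda,\ |U|\ge M}(-1)^{|U|-M}\binom{|U|-1}{M-1}.$$

## 5 Upper Bound for Multiplication

In this section we prove Theorem 2. The logarithmic-memory end of the tradeoff for the middle bit is due to Wegener and Woelfel [3]. We use a multiway search to cover the rest.

The checker draws a uniformly random prime $q\in[\beta^{10},2\beta^{10}]$. Its main task is to compute $\lfloor\hat C/2^v\rfloor\bmod 8q$, where $2^{p-2}\le2^v\le d2^{2p-1}$. The method works for any nonnegative operands of at most $p$ bits.

### 5.1 Locating the Deciding Column

Shift every $A_\mu$ left by fewer than $w$ bits so that the divisor becomes $\beta^u$. A shifted word costs at most two reads. In Sections 5.1 and 5.2, $\hat C$ denotes the shifted sum, and $a_{\mu,i},b_{\mu,j}$ denote the words, which are zero outside their range. Define
$$R_t=\sum_\mu\sum_{i+j\ge t}a_{\mu,i}b_{\mu,j}\beta^{i+j-t}
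=\sum_\mu\sum_i a_{\mu,i}\lfloor B_\mu\beta^{i-t}\rfloor .$$
Successive floors obey Horner's rule. Hence one $R_t$ can be computed modulo any $O(w)$-bit integer with $O(dN)$ reads and $O(w)$ bits.

Each column of the array sums to at most $dN(\beta-1)^2\le\beta^3(\beta-1)$. Therefore
$$0\le R_{t-1}-\beta R_t\le\beta^3(\beta-1),\qquad 0\le\hat C\beta^{-t}-R_t<\beta^3. \tag{1}$$
Put $t_0=u-3<2N$ and $K=\lfloor R_{t_0}/\beta^3\rfloor$. Computing $R_{t_0}\bmod 8\beta^3q$ gives $K\bmod8q$. For $0\le t\le t_0$, let
$$E_t=(K+1)\beta^{u-t}-R_t.$$
By (1), the desired quotient is $K$ if $E_0>0$, and $K+1$ otherwise.

Call $t$ *undecided* if $1\le E_t\le\beta^3$. The index $t_0$ is undecided. By (1), $E_t\le0$ implies $E_{t-1}\le0$, and $E_t>\beta^3$ implies $E_{t-1}>\beta^3$. So the undecided indices form an interval $[\tau,t_0]$. If $\tau=0$, then $E_0>0$. Otherwise $|E_{\tau-1}|\le\beta^4$, and $E_0>0$ exactly when $E_{\tau-1}>0$.

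Suppose $q$ divides no nonzero number $E_t-z$ with integer $|z|\le\beta^4$. Then $E_t\bmod q$ shows whether $|E_t|\le\beta^4$, and gives its value if so. It remains to find $\tau$.

### 5.2 Testing Many Columns Together

Fix integers $g\ge2$, $L\ge1$, and $s\ge0$. We compute $\beta^tR_t\bmod q$ for all multiples $t$ of $L$ in $[sgL,(s+1)gL]$, using $O(dN)$ reads and $O(gw)$ bits.

Treat each $\mu$ separately. Divide the operands into *blocks* of $L$ words and *groups* of $g$ blocks, both numbered from zero. A pair of groups whose indices sum to at most $s-2$ contributes nothing. A pair whose indices sum to at least $s+1$ contributes its full product for every $t$. One sweep with a running residue adds up all of these full products.

Each group belongs to at most two of the remaining pairs. In such a pair, consider blocks $I,J$ and offsets $i',j'\in[0,L)$. The product of these two words is included at threshold $t$ in exactly two cases.

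**Case 1: $I+J\ge t/L$.** These contributions follow from the residues of the $2g$ blocks.

**Case 2: $I+J=t/L-1$ and $i'+j'\ge L$.** Step through $i'=0,\dots,L-1$. For each of the $g$ blocks $J$, maintain
$$\sum_{L-i'\le j'<L}b_{\mu,JL+j'}\beta^{JL+j'}\bmod q.$$
At each step, read the $g$ words $a_{\mu,IL+i'}$ and update the $g+1$ accumulators.

Every word is read $O(1)$ times, as required. Now take $g=\lceil(2N)^{1/k}\rceil$, and treat indices above $t_0$ as undecided. A $g$-way search with $L=g^{k-1},\dots,g,1$ finds $\tau$ in $k$ rounds.

Alternatively, the FPU supplies $\tau$ as a hint. The checker verifies that $\tau\le t_0$ is undecided and, if $\tau>0$, that $\tau-1$ is not.

### 5.3 Predicting the Residue

One call with $2^v=d2^{2p-1}$ finds the exponent of $\hat C$. A second call with $2^v=d2^{p-2}$ gives the truncated result modulo $q$, together with its three low bits. Comparing $\hat C$ with $2^v\lfloor\hat C/2^v\rfloor$ modulo $q$ shows whether the remainder is zero. These data determine the correctly rounded value modulo $q$. The checker rejects a wrong sign or an impossible exponent, and otherwise compares this residue with that of the claimed value.

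All of these tests are correct unless $q$ divides a nonzero $E_t-z$, a nonzero remainder, or a nonzero error in the claimed value. These are $O(N\beta^4)$ integers of $O(p)$ bits, and they depend on neither $q$ nor the hint. They have $O(\beta^6)$ prime factors in total. Since $q$ is drawn from $\Omega(\beta^{10}/w)$ primes, the error probability is at most $\beta^{-3}$. Two hints $\tau$ take $r=2\log N+O(1)$ bits, so $\beta^{-3}\le2^{-r}/3$. ∎

> **Summary:** The checker can find the deciding column in $k$ sweeps with $O(N^{1/k}\log p)$ bits, or verify a proposed column in $O(1)$ sweeps with $O(\log p)$ bits.

## 6 Lower Bound for Multiplication

We prove a general statement that also serves for division and square root.

Let $n$ be large, with $w=\Theta(\log n)$, $\beta\ge n$, and $d\le\beta$. Put $D=dn$ and $\epsilon=\beta^{-2}$. An input $\mathbf x$ consists of integers $X_\mu,Y_\mu\in[0,\beta^n)$ for $1\le\mu\le d$, with words $x_{\mu,i},y_{\mu,j}$. The exact result, measured in ulps, is
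$$Z(\mathbf x)=\lambda\sum_\mu X_\mu Y_\mu+\phi_1(X_1,\dots,X_d)+\phi_2(Y_1,\dots,Y_d),\qquad \beta^{-10}\le|\lambda|\beta^n\le\beta^{10}. \tag{2}$$
Here $\phi_1,\phi_2$ are arbitrary real functions. The claimed value $C$ ranges over an interval $\mathcal C$ of at most $2^{n^2}$ integers that contains every $\lfloor Z(\mathbf x)\rfloor$.

**Proposition 4.** *For every integer $1\le k\le\sqrt{\log n}$, there are nonnegative measures $P^+,P^-$ on pairs $(\mathbf x,C)$ with the following properties.*

*(a) The total mass of $P^\pm$ is within $\epsilon$ of 1. All but at most $\epsilon$ of it lies on pairs with*
$$\beta^{-n/2}\le\pm\big(Z(\mathbf x)-C-\tfrac12\big)\le\tfrac14. \tag{3}$$

*(b) Every randomized procedure with at most $kD$ reads, $S$ bits of memory, no hint, and a digest of $\ell\le2^{-30k}Dw$ bits satisfies*
$$P^-(\text{accept})-P^+(\text{accept})\le2^{36k}S\,n^{-1/(100k)}.$$

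The measure of an event always includes an average over the seed. We may assume $S\le n^{1/10}$, since otherwise (b) follows from (a). Set
$$m=\lfloor n^{1/4}\rfloor,\quad Q=\beta^{3m},\quad \eta=\exp(-n^{3/4}),\quad V=2^{27k}S,\quad M=\lfloor2^{-20k}D/20\rfloor.$$
Because $2^k=n^{o(1)}$, we have $M=Dn^{-o(1)}$ and $V\le n^{1/10+o(1)}$. Also, $Q\eta$ is smaller than every fixed negative power of $\beta$. The symbol $\mathbb E_{\mathbf x}$ denotes the uniform average.

### 6.1 Frequencies and Diagonals

The **level** $t(h)$ of a nonzero integer $h$ is the integer $t$ with
$$\beta^{-3/2}<|h\lambda|\beta^{n-t}\le\beta^{-1/2}.$$
By (2),
$$\big|\,t(h)-\log_\beta|h|\,\big|<12. \tag{4}$$
A **$t$-pair** is a pair of input words $(x_{\mu,i},y_{\mu,n-t-i})$ with $i$ even. For $|t|\le4m$, there are between $0.4D$ and $D$ such pairs, and they are disjoint.

**Lemma 5.** *Let $h$ be real, and suppose $\gamma=h\lambda\beta^{n-t}$ satisfies $\frac12\beta^{-3/2}\le|\gamma|\le2\beta^{-1/2}$. Let $U$ be a set of $t$-pairs. Suppose $|f_1|,|f_2|\le1$, that $f_1$ does not depend on the $y$-words of $U$, and that $f_2$ does not depend on the $x$-words of $U$. Then*
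$$\big|\mathbb E_{\mathbf x}\,f_1f_2\,e(hZ)\big|\le\beta^{-|U|/5}.$$

*Proof.* Fix all words outside $U$, and index its pairs by $(\mu,i)$. Absorb into $f_1$ and $f_2$ every term of $hZ$ except the products of an $x$-word of $U$ with a $y$-word of $U$. Apply Cauchy–Schwarz over the $y$-words, and then Fact 1. The squared absolute value of the average is at most
$$\mathbb E_{x,x'}\prod_{(\mu,i)\in U}\min\Big\{1,\frac1{2\beta\|\theta_{\mu,i}\|}\Big\},\qquad
\theta_{\mu,i}=\gamma\sum_{j:(\mu,j)\in U}\beta^{j-i}(x_{\mu,j}-x'_{\mu,j}),$$
where $x'$ is an independent copy of the $x$-words.

The indices are even, so the terms with $j<i$ have total size at most $|\gamma|\beta/(\beta^2-1)\le1/(2\beta)$. Let $\theta^*_{\mu,i}$ be the sum without these terms. Each factor is then at most $\rho(\theta^*_{\mu,i})$, where $\rho(\theta)=\min\{1,1/(\beta\|\theta\|)\}$.

We claim that, for every real $\alpha$,
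$$\frac1\beta\sum_{x=0}^{\beta-1}\rho(\gamma x+\alpha)\le\beta^{-2/5}. \tag{5}$$
Divide the range into at most $2\beta|\gamma|+1$ intervals of at most $1/|\gamma|$ integers each. Within an interval, the points $\gamma x+\alpha$ are $|\gamma|$-separated modulo 1, so they contribute $O(1+\log\beta/(\beta|\gamma|))$. The left side of (5) is therefore
$$O\Big(\big(|\gamma|+\beta^{-1}+\beta^{-2}|\gamma|^{-1}\big)\log\beta\Big)=O(\beta^{-1/2}\log\beta),$$
which proves the claim.

Now fix $x'$, and for each $\mu$ average over $x_{\mu,i}$ in increasing order of $i$. At its turn, each variable appears in only one remaining factor, with coefficient $\gamma$. By (5), the squared average is at most $\beta^{-2|U|/5}$. ∎

Taking $f_1=f_2=1$, and letting $U$ consist of all $t(h)$-pairs, gives
$$|\mathbb E_{\mathbf x}e(hZ)|\le\eta\qquad\text{for integers }0<|h|<Q. \tag{6}$$

### 6.2 Heavy Levels

Divide a run into **layers** of $V$ consecutive reads. Group the layers into **phases** of $\lfloor D/(10V)\rfloor$ layers, so that a phase has between $D/20$ and $D/10$ reads. Pad the run with dummy reads to exactly $20k$ phases. It then has at most $2kD$ reads and at most $2kD/V$ layers.

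For $1\le t\le m$, let $c_j(t)$ count the combinations of a $t$-pair and a layer in the first $j$ phases that reads both words of the pair. Call $t$ **heavy after phase $j$** if $c_j(t)>D/10$. No level is heavy after phase 0. We need two observations.

*Few levels are heavy.* A layer reads at most $V^2/4$ pairs of an $x$-word and a $y$-word. Hence $\sum_tc_j(t)\le kDV/2$, and at most $5kV$ levels are heavy.

*Counts grow slowly.* The $t$-pairs are disjoint, so a phase adds at most $D/20$ to a count. Thus
$$t\text{ is not heavy after phase }j-1\quad\Longrightarrow\quad c_j(t)\le0.15D. \tag{7}$$

Let $J\subseteq[1,m]$ be an interval of integers. Call an event $\mathcal E$ **$J$-blind** if, for some phase $j\ge1$, both of the following hold.

- Given the seed and digest, $\mathcal E$ is determined by the states at the layer boundaries through phase $j$ and the counts $c_i(t)$ for $i\le j$ and $1\le t\le m$.
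- On $\mathcal E$, no level in $J$ is heavy after phase $j-1$.

The difference of one phase is essential. A blind event may depend on which levels become heavy *next*.

### 6.3 Blind Events Have a Spectral Gap

For an event $\mathcal E$, define
$$G_{\mathcal E}(\mathbf x)=\sum_{C\in\mathcal C}\psi\big(Z(\mathbf x)-\tfrac12-C\big)\Pr_{\rm seed}[\mathcal E\text{ occurs on }(\mathbf x,C)].$$
By Fact 2, $0\le G_{\mathcal E}\le1$.

**Lemma 6.** *If $\mathcal E$ is $J$-blind, and $h$ is an integer with $|h|\ge2$ and $t(h)\in J$, then*
$$|\mathbb E_{\mathbf x}G_{\mathcal E}\,e(hZ)|\le\eta.$$

*Proof.* Put $t=t(h)$, and consider only the first $j$ phases, where $j$ is the phase in the definition of blindness. Color each layer red or blue independently and uniformly. Call a $t$-pair *split* if no blue layer reads its $x$-word and no red layer reads its $y$-word. Let $\Lambda$ be the set of split pairs.

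**Step 1: Many pairs are split.** Fix a run in $\mathcal E$. By (7), at most $0.15D$ of the $t$-pairs have both words read in a common layer. At most $0.1D$ of them receive more than $20k$ reads. This leaves at least $0.15D$ pairs, each split with probability at least $2^{-20k}$. So the mean of $|\Lambda|$ is at least $3M$.

Recoloring one layer changes $|\Lambda|$ by at most $V$. Fact 5 gives
$$\Pr_{\rm coloring}[|\Lambda|<M]\le\exp\big(-4M^2/(kDV)\big)\le\exp(-n^{4/5}). \tag{8}$$

**Step 2: Runs with many split pairs cancel.** Fix the seed, the coloring, and a digest value, and run the resulting deterministic program on every $\mathbf x$. We claim that, for $|\nu|\le1$,
$$\big|\mathbb E_{\mathbf x}\,\mathbf 1_{\mathcal E}\,\mathbf 1[|\Lambda|\ge M]\,e((h+\nu)Z)\big|\le\beta^{-M/6}. \tag{9}$$

The *record* of a run consists of its states at the layer boundaries, together with the total red contribution and the total blue contribution to each count. There are at most $2^{2kDS/V}\le2^M$ sequences of states. There are at most $(2kD+1)^{40km}\le2^M$ tables of contributions. The event $\mathcal E$ is thus a disjoint union of at most $4^M$ records.

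Fix a record and a set $U$ of $t$-pairs. Start each red layer from its recorded state. Let $f_1(\mathbf x)$ indicate that these layers all end in their recorded states, produce the recorded red contributions, and read no $y$-word of $U$. Define $f_2$ in the same way, using the blue layers and the $x$-words.

By induction over the layers, $f_1f_2=1$ exactly when the run has this record and $U\subseteq\Lambda$. If $f_1=1$, changing the $y$-words of $U$ does not affect any red layer, so $f_1$ remains 1. Hence $f_1$ is independent of those words. Likewise, $f_2$ is independent of the $x$-words of $U$. Since $(h+\nu)/h\in[\frac12,\frac32]$, Lemma 5 applies at frequency $h+\nu$.

Expand $\mathbf 1[|\Lambda|\ge M]$ by Fact 6, and sum over the records. The left side of (9) is at most
$$4^M\sum_{i\ge M}\binom Di2^i\beta^{-i/5}\le\sum_{i\ge M}\Big(\frac{24D}{M}\beta^{-1/5}\Big)^i\le\beta^{-M/6},$$
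because $D/M=\beta^{o(1)}$.

**Step 3: The digest does not close the gap.** In the definition of $G_{\mathcal E}$, add the requirement $|\Lambda|\ge M$ and average over colorings. By (8) and Fact 2, this changes each value by at most $\exp(-n^{4/5})$.

Now fix the seed and the coloring, and group the values of $C$ by digest. For a digest class $\sigma$, Fact 2 gives
$$\sum_{C\in\sigma}\psi\big(Z-\tfrac12-C\big)=\int_{-1}^1(1-|\nu|)\Big(\sum_{C\in\sigma}e\big(-\nu(C+\tfrac12)\big)\Big)e(\nu Z)\,d\nu.$$
By Fact 1, the coefficient of $e(\nu Z)$ has absolute integral $O(n^2)$. Apply (9) to each of the at most $2^\ell$ classes. Since $\ell\le Mw/12$,
$$|\mathbb E_{\mathbf x}G_{\mathcal E}\,e(hZ)|\le\exp(-n^{4/5})+O(n^2)\beta^{-M/12}\le\eta.\qquad∎$$

### 6.4 The Hard Inputs

For $20\le s\le m$, let $I_s^+=[\beta^{-s},2\beta^{-s}]$ and $I_s^-=-I_s^+$. Define
$$P_s^\pm(\mathbf x,C)=\beta^{-2D}\,\psi\big(Z(\mathbf x)-\tfrac12-C\big)\cdot\beta^s\!\int_{I_s^\pm}F_Q\big(Z(\mathbf x)-\tfrac12-\theta\big)\,d\theta.$$

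Each of these measures satisfies Proposition 4(a). To see this, call the factor after the dot the *weight* of $\mathbf x$. By (6), the average weight is within $2Q\eta$ of 1. If $Z-\frac12$ is more than $\beta^{-s}/2$ from $I_s^\pm$ modulo 1, Fact 3 bounds the weight by $\beta^{2s}/Q\le\beta^{-m}$. For every other input, $C=\lfloor Z\rfloor$ satisfies
$$\tfrac12\beta^{-s}\le\pm\big(Z-C-\tfrac12\big)\le3\beta^{-s}.$$
By Fact 2, this $C$ receives a fraction $1-O(\beta^{-40})$ of the weight, and all other values together receive $O(\beta^{-40})$.

The next lemma says that a blind event can detect neither the depth $s$ nor the side of the midpoint.

**Lemma 7.** *Let $\mathcal E$ be $J$-blind, where $J=[u,v]$. Any two of the numbers $P_s^\pm(\mathcal E)$ with $u+20\le s\le v-20$ differ by at most $\epsilon$.*

*Proof.* The number $P_s^\pm(\mathcal E)$ is the average over $I_s^\pm$ of
$$g(\theta)=\mathbb E_{\mathbf x}\,G_{\mathcal E}(\mathbf x)F_Q\big(Z(\mathbf x)-\tfrac12-\theta\big).$$
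This is a trigonometric polynomial of degree less than $Q$, and $0\le g\le2$ by (6). Put $H_1=\beta^{u+12}$ and $H_2=\beta^{v-13}$, and write
$$g=\underbrace{g*W_{H_1}}_{1}+\underbrace{g*(W_{H_2}-W_{H_1})}_{2}+\underbrace{(g-g*W_{H_2})}_{3}.$$

Term 1 has absolute value at most 6 and degree less than $2H_1$. All our intervals lie within $2\beta^{-u-20}$ of zero. By Fact 4, the term varies by $O(\beta^{-8})$ over that range.

Term 2 contains only frequencies with $H_1<|h|<2H_2$. Their levels lie in $J$ by (4). By Lemma 6, the term has absolute value at most $2Q\eta$.

For Term 3, let $I$ be one of the intervals, so that $|I|\ge\beta^{20-v}$. Put $\delta=|I|\beta^{-3}$. Translating $I$ by at most $\delta$ changes the average of $g$ over it by $O(\beta^{-3})$. By Fact 3, $W_{H_2}$ has integral 1 and absolute integral at most 3, of which $O(\beta^{-4})$ lies outside $[-\delta,\delta]$. So Term 3 has average $O(\beta^{-3})$ over $I$.

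The averages of $g$ therefore agree to within $O(\beta^{-3})\le\epsilon$. ∎

### 6.5 The Search Advances One Phase at a Time

Let $R=\lfloor(m/41)^{1/(20k)}\rfloor$. Since $k\le\sqrt{\log n}$, we have $R\ge n^{1/(100k)}$.

Build a tree of integer intervals. The root is $[1,41R^{20k}]$, and each interval is divided into $R$ equal children, down to depth $20k$. The leaves have 41 elements. Put $s(J)=\min J+20$. Define $P^\pm$ to be the average of $P^\pm_{s(J)}$ over the leaves $J$. These measures do not depend on the procedure, and they satisfy (a).

For $J$ at depth $j$, let $\mathcal A_J$ be the event that no level in $J$ is heavy after phase $j$. Let $\alpha_j$ be the average of $P^+_{s(J)}(\mathcal A_J)$ over the intervals at depth $j$. Then $\alpha_0\ge1-\epsilon$.

Let $J'$ be a child of $J$. The event $\mathcal A_J\cap\mathcal A_{J'}$ is $J$-blind, and both $s(J)$ and $s(J')$ are at least 20 from the ends of $J$. Lemma 7 gives
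$$P^+_{s(J')}(\mathcal A_{J'})\ge P^+_{s(J')}(\mathcal A_J\cap\mathcal A_{J'})\ge P^+_{s(J)}(\mathcal A_J\cap\mathcal A_{J'})-\epsilon.$$
The measure on the right is the same for all children. In any run, $\mathcal A_{J'}$ fails for at most $5kV$ of them. Averaging, and using that the total mass is at most 2, we obtain
$$\alpha_j\ge\alpha_{j-1}-10kV/R-\epsilon.$$
Consequently,
$$1-\alpha_{20k}\le200k^2V/R+(20k+1)\epsilon. \tag{10}$$

For a leaf $J$, both $\mathcal A_J$ and $\mathcal A_J\cap\{\text{accept}\}$ are $J$-blind. With $s=s(J)$, Lemma 7 gives
$$\begin{aligned}
P_s^-(\text{accept})&\le P_s^-(\mathcal A_J\cap\{\text{accept}\})+1+\epsilon-P_s^-(\mathcal A_J)\\
&\le P_s^+(\text{accept})+1-P_s^+(\mathcal A_J)+3\epsilon.
\end{aligned}$$
Average over the leaves and apply (10):
$$P^-(\text{accept})-P^+(\text{accept})\le\frac{200k^2\,2^{27k}S}{R}+(20k+4)\epsilon\le2^{36k}Sn^{-1/(100k)}.$$
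This proves Proposition 4. ∎

### 6.6 Proofs of Theorem 1 and Corollary 3

Take $n=N-2$, and use the operands $A_\mu=2^{p-1}+X_\mu$ and $B_\mu=2^{p-1}+Y_\mu$. Since $\beta^n\le2^{p-3}$, the quantity
$$Z=\hat C/(d2^{p-1})$$
lies in $[2^{p-1},\frac{25}{16}2^{p-1}]$. The exponent of the result is therefore fixed, and the correct significand is the integer nearest to $Z$. Moreover, $Z$ has the form (2) with $\lambda=1/(d2^{p-1})$.

On a pair satisfying (3) with the minus sign, $C$ is correct. With the plus sign, $C+1$ is correct, so $C$ is a failure to round up.

We may assume $2^r\le n$. Summing over all hints, the checker's guarantees give
$$\sum_{\rm hints}\big(P^-(\text{accept})-P^+(\text{accept})\big)\ge\tfrac23(1-2\epsilon)-\tfrac13(1+\epsilon)-2^r\epsilon\ge\tfrac14.$$
We have $kdN\le2kD$ and, for small $c$, $\ell\le2^{-60k}Dw$. Apply Proposition 4 with $2k$ in place of $k$ to each fixed hint. This yields
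$$2^rS\ge\tfrac14\,2^{-72k}n^{1/(200k)}.$$
Since $k\le c^2(\log N)/k$, the right side is at least $N^{c/k}$ for a small enough absolute constant $c$. This proves Theorem 1.

For the middle bit, take $d=1$. The fractional part of $Z$ equals that of $X_1Y_1/2^{p-1}$. It is at least $\frac12$ exactly when the middle bit of $X_1Y_1$ is 1. An algorithm for this bit therefore distinguishes $P^-$ from $P^+$ without any digest, and the same bound on $S$ follows.

For Corollary 3, put $k=\max\{1,\lceil T/(dN)\rceil\}$. If $k\le c\sqrt{\log N}$, all three tasks meet the digest condition, so $k\ge c\log N/\log S$. In every case,
$$k\ge c\,\min\Big\{\sqrt{\log N},\ \frac{\log N}{\log S}\Big\}.$$
The right side is at least 2 in the stated ranges, so $T\ge kdN/2$. The upper bounds follow from Section 5 with $k=\lceil2\log N/\log S\rceil$. The middle bit is the parity of the quotient computed there. ∎

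> **Summary:** A short-digest checker that runs in linear time needs either $N^{\Omega(1)}$ bits of memory or $\Omega(\log N)$ bits from the FPU.

## 7 Lower Bound for Division and Square Root

A function with nonzero curvature contains a product in its second-order term. We define checkers for a function of one operand as in Section 2.2.

**Theorem 8.** *Let $f$ be three times continuously differentiable near a dyadic rational $z_0\in(1,2)$. Suppose $f''(z_0)\ne0$, and that $f(z_0)$ is positive and not a power of two. Then Theorem 1, with $d=1$ and a possibly smaller $c$, holds for checking the correctly rounded value of $f$.*

*Proof.* Put $n=\lfloor(p-1)/(6w)\rfloor$ and $\delta=2^{1-p}$, so that $\beta^{-6n-6}<\delta\le\beta^{-6n}$. Use the operand $z_0+a+b$, where
$$a=\delta\beta^{3n}X,\qquad b=\delta\beta^{2n}Y,\qquad 0\le X,Y<\beta^n.$$
Each word of its significand is a word of $X$, a word of $Y$, or a constant. All results have the same exponent, with an ulp $u=\Theta(\delta)$. Taylor's theorem gives
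$$f(z_0+a+b)=f(z_0+a)+f(z_0+b)-f(z_0)+f''(z_0)ab+O\big(ab(a+b)\big).$$
After division by $u$, the main terms have the form (2), with $|\lambda|=\Theta(\delta\beta^{5n})$. The remainder is $O(\delta^2\beta^{11n})=O(\beta^{-n})$. This is smaller than the margin in (3), so it does not change the rounding. Since $N\le7n$, the argument of Section 6.6 applies with $7k$ in place of $2k$. ∎

Taking $z_0=3/2$ covers square root and reciprocal, and hence division. We do not claim matching upper bounds for these operations.

## 8 Related Work

The question comes from the discussion of residue checking [2] in [1]. Kito, Akimoto, and Takagi [13] check a floating point multiplier by partial duplication, detecting errors larger than one ulp.

The closest mathematical work is that of Wegener and Woelfel [3] and of Sauerhoff and Woelfel [4]. The latter prove a time–space tradeoff for the middle bit on general deterministic multi-way programs. Their randomized bounds concern read-$k$ programs with very small error. Our bound allows general programs and constant error. Abrahamson [12] proves a nearly quadratic time–space product for computing *all* bits of a product, by an argument that depends on the length of the output.

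We take the division into layers, the random assignment of layers to two sides, and the use of bilinear forms from the branching program literature [5, 6, 7]. The new ingredients are the spectral gap for events that track heavy diagonals, and the induction showing that these diagonals narrow the search only one phase at a time.

The exponent $1/k$ and the multiway search also appear in the bounded-round communication complexity of comparing two integers [8, 9]. There the input partition and the rounds are prescribed. Here the checker has random access, and the rounds emerge from its limited memory. Linear-time evaluation of truncated products, which we use in Section 5.1, was developed for polynomials by Giorgi [10] and by Giorgi, Grenet, and Perret du Cray [11].

## 9 Conclusions

No combination of short residues and leading bits can check the rounding of a product in linear time and subpolynomial memory without help from the FPU. Some information must come from the unit being checked, as the authors of [1] suspected. That information need not be trusted, however, and a logarithmic number of bits suffices.

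Our results are asymptotic and give no numerical bound for 32-bit or 64-bit hardware. They count reads of logarithmic-length words, and the upper bounds do not charge for arithmetic. Two questions remain open. For a single product, we do not know whether the lower bound survives when the checker sees the entire result. For polylogarithmic memory, the optimal number of reads lies between $\Omega(N\sqrt{\log N})$ and $O(N\log N)$.
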